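# On the Resolution of World Models Extracted from General Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that achieves every goal of depth $n$ with at least $1-\delta$ times the optimal probability reveals, through its policy, the transition probabilities of its environment. The known bounds on the extraction error are $O(\delta/\sqrt n+1/n)$ for small $\delta$ and $O(\log n/n)$ for $\delta<1/2$. This work determines the optimal error. For communicating environments with a fixed number $S$ of states and $A$ of actions, and uniformly over $\delta\in[0,1)$, it is
$$\Theta\!\left(\min\left\{1,\ \frac1n\ln\frac1{1-\delta}+\frac{\ln n}{n^{d}}\right\}\right),\qquad d=S(A-1)+1 .$$
The upper bound needs only $O(\log n)$ first actions per transition probability. The lower bound holds even if the whole policy is available for every goal. The exponent $d$ appears because a goal of depth $n$ can depend on about $n^d$ separate transitions. We also show that, once the impossible transitions are known, an optimal agent reveals $\widetilde\Theta(n^d)$ binary digits of each probability in the worst case.

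## 1 Introduction

A world model predicts how an environment responds to actions. Richens et al. [9] proved that a sufficiently general agent must contain one. If an agent is nearly optimal on all goals built from at most $n$ successive subgoals, then its transition probabilities can be estimated from its policy alone, however the agent was trained.

The strength of this conclusion depends on the accuracy of the estimate. Existing analyses construct a particular family of goals and bound the error of a particular extractor [2, 9]. They leave open how much the policy actually determines. Even for an optimal agent, their bounds do not fall below order $1/n$.

We find that an optimal agent determines far more. Its extraction error is $\Theta(n^{-3}\ln n)$ with two states and two actions, and the exponent grows with the size of the environment. The reason is that a goal can refer to the agent's own actions. An agent can use its spare actions to number a long sequence of trials, and a goal can then locate any one trial with few subgoals.

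Our analysis separates two sources of error. The first is *regret*: an agent that may lose a factor $1-\delta$ need not respond to small changes in the environment. The second is *finite depth*: even an optimal agent need not distinguish an impossible transition from a very rare one. We prove matching upper and lower bounds for both. To our knowledge, this is the first characterization of the minimax error in the setting of [9].

## 2 Related works

**Extracting World Models from Policies.** Richens et al. [9] introduced our setting, following related work on causal models [10]. They estimate a transition probability $p$ within $\sqrt{2p(1-p)/((n-1)(1-\delta))}$, and within $O(\delta/\sqrt n+1/n)$ for small $\delta$. They also show that myopic agents need reveal nothing. Cifuentes [2] extends extraction to stochastic agents and partial observability. For deterministic agents with $\delta<1/2$, he obtains error $O(\log n/n)$ using goals with only two disjuncts. We work with the unrestricted goal class of [9].

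Other work considers average regret [8], partially observable environments [3], extraction from $Q$-values [7], and the information carried by one reward-maximizing policy [4].

**Techniques for Comparing and Counting Goals.** From [9] we take goals that describe repeated trials, and the idea of reading a preference from the first action. From [2] we take the comparison of a run of successes with a run of failures. We tune that comparison with von Neumann's equiprobable pairs [12], and in Section 5 we use Tseitin's auxiliary variables [11]. Sequential goals resemble the rankers studied in logic on words [13]. Our counting argument uses Hébrard's arch factorization [5] with an induction on the alphabet, as in [6].

## 3 Problem formulation

We fix a state set $\mathcal S$ of size $S\ge2$ and an action set $\mathcal A$ of size $A\ge2$. An *environment* is a transition function $P(s'\mid s,a)$ that is communicating: every state can be reached from every other with positive probability under some policy. A *letter* is an element of $\Sigma=\mathcal S\times\mathcal A$. A trajectory is a word $w_0w_1\cdots$ with $w_t=(s_t,a_t)$. Goals and agents are as in [9].

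**Definition 3.1 (Goals).** A *sequential goal* is a list of subgoals, processed in order by a pointer that starts at time $0$. For $g\subseteq\Sigma$ and a pointer at time $t$:

- $\mathrm{Now}(g)$ keeps the pointer at $t$ and requires $w_t\in g$.
- $\mathrm{Next}(g)$ moves it to $t+1$ and requires $w_{t+1}\in g$.
- $\mathrm{Ev}(g)$ moves it to the first $t'\ge t$ with $w_{t'}\in g$, and requires that such a time exist.

A *goal* is a disjunction of sequential goals. Its *depth* is the length of the longest one. The goals of depth at most $n$ form the set $\Psi_n$.

Let $V_P(\psi,s_0)$ be the largest probability with which any history-dependent policy satisfies $\psi$ from the initial state $s_0$.

**Definition 3.2 (Competence and Minimax Error).** An *agent* $\pi$ assigns a deterministic history-dependent policy to each goal in $\Psi_n$. It is *$(n,\delta)$-competent* in $P$ if, for all $\psi\in\Psi_n$ and all $s_0$, that policy satisfies $\psi$ with probability at least $(1-\delta)V_P(\psi,s_0)$. The minimax error is
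$$\varepsilon(n,\delta)=\inf_{\widehat P}\ \sup_{P,\pi}\ \bigl\|\widehat P(\pi)-P\bigr\|_\infty .$$
The infimum is over all maps from agents to estimates, the supremum is over all pairs with $\pi$ $(n,\delta)$-competent in $P$, and the norm is the largest entrywise error.

If one agent is competent in two environments that differ by $x$ in some entry, then $\varepsilon(n,\delta)\ge x/2$. Such an agent can be built separately for each pair $(\psi,s_0)$, since histories include $s_0$.

A goal can be tracked by a finite *monitor*. It records whether any letter has been read and, for each sequential goal, either the number of completed subgoals or the fact of failure. A *configuration* consists of $s_t$ and the monitor state before $w_t$ is read. Satisfying the goal is a reachability objective on configurations. In a finite MDP, one deterministic stationary policy maximizes the probability of reaching a given set from every state [1, Section 10.6]. Below, a *stationary policy* means a map from configurations to actions.

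Throughout, we write
$$\beta=\ln\frac1{1-\delta},\qquad d=S(A-1)+1\ge3 .$$

## 4 Analysis

### 4.1 Overview

**Theorem 4.1.** *For all $S,A,n\ge2$ and $\delta\in[0,1)$,*
$$\max\left\{\frac1{100}\min\Bigl\{1,\frac\beta n\Bigr\},\ \frac{\ln n}{4(n+2)^d}\right\}\ \le\ \varepsilon(n,\delta)\ \le\ \frac{5\beta}{n}+d\Bigl(\frac{20d}{n}\Bigr)^{d}\ln n. \tag{1}$$
*The upper bound is attained without knowledge of $\delta$, by reading $O(d\log n)$ first actions per entry. For fixed $S$ and $A$, the goals used have size polynomial in $n$.*

The first term on each side is the cost of regret, and its constants are universal. The second is the cost of finite depth. For any fixed $\delta\in(0,1)$ the rate is $1/n$. As $\delta$ decreases, the error falls in proportion until it reaches order $n^{-d}\ln n$.

Sections 4.2 to 4.4 construct the extractor, first for probabilities strictly between $0$ and $1$ and then for the endpoints. Sections 4.5 and 4.6 construct agents that are competent in two different environments. Section 4.7 combines these results. The longer proofs are in the appendices.

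### 4.2 Comparing Options through the First Action

Fix an entry $p=P(s'\mid s,a)$ and let $q=1-p$. Also fix an initial state and two actions $b_0\ne b_1$.

An *option* is a goal of depth at most $n-1$. To offer two options $F_0$ and $F_1$, we prefix every sequential goal of $F_i$ with $\mathrm{Now}(\mathcal S\times\{b_i\})$ and take the disjunction of them all. The *value* $v_i$ is the best probability of satisfying $F_i$ after the first action $b_i$. If $\max\{v_0,v_1\}>0$, a competent agent must start with some $b_i$, and its choice satisfies
$$v_i\ge e^{-\beta}v_{1-i}. \tag{2}$$

A *trial* is an occurrence of the letter $(s,a)$. Its outcome is $1$ if the next state is $s'$ and $0$ otherwise. Let $g_1=\{s'\}\times\mathcal A$ and $g_0=\Sigma\setminus g_1$. The sequential goal
$$\bigl\langle \mathrm{Ev}(\{(s,a)\}),\mathrm{Next}(g_{y_1}),\dots,\mathrm{Ev}(\{(s,a)\}),\mathrm{Next}(g_{y_k})\bigr\rangle$$
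holds exactly when the first $k$ trials occur and have outcomes $y_1,\dots,y_k$.

The outcomes can be drawn in advance as independent Bernoulli($p$) variables. Since $P$ is communicating, a policy can complete any number of trials almost surely. Hence, for $k\le m:=\lfloor(n-1)/2\rfloor$, every set of outcome strings of length $k$ defines an option whose value is the probability of that set.

### 4.3 Estimation Error for Probabilities Strictly between 0 and 1

**Lemma 4.2.** *Let $n\ge20$ and let $K$ be an integer with $1\le K\le(n-1)/16$. If $0<p<1$, then $K$ comparisons determine $p$ within $5\beta/n+2^{-K}$. Each uses a goal with at most $2\cdot4^K$ disjuncts.*

Intuitively, the log-ratio between the probabilities of a run of ones and a long run of zeros has slope at least of order $n$ in $p$. An error of $\beta$ in this log-ratio therefore costs only $O(\beta/n)$ in $p$. Attaching a chosen number of equally likely prefixes to each run lets us place the point of indifference precisely. The proof is in Appendix A.1.

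When $p\in\{0,1\}$, these prefixes are impossible and the agent's answers are unconstrained. We therefore need a separate test for the endpoints.

### 4.4 Goals of Depth $n$ Can Read About $n^d$ Trials

A *3-DNF* is a disjunction of terms, each a conjunction of at most three literals.

**Lemma 4.3.** *Let $n\ge20d$, $r=\lfloor(n-2)/(9d)\rfloor$ and $L=r^d$. To every 3-DNF $\Phi$ in $L$ variables and every list of distinct letters $x_1=(s,a),x_2,\dots,x_d$, one can assign an option whose value is at most*
$$\Pr[\Phi(X)=1],\qquad X_1,\dots,X_L\ \text{independent Bernoulli}(p).$$
*Equality holds for some list that depends only on $(s,a)$ and the support of $P$.*

One action in each state is enough to return to $s$. The other $S(A-1)$ letters, together with $(s,a)$, can serve as the digits of a counter. This explains the value of $d$. The proof is in Appendix A.2. For later use, $n\ge20d$ implies $r\ge2$ and
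$$(n/20d)^d\le L\le n^d. \tag{3}$$

**Lemma 4.4.** *For $n\ge20d$, one comparison certifies either that $p>0$ or that $p\le\beta/m+(\ln L)/L$. The same holds for $q$.*

The test asks whether the agent would rather bet on no success in $m$ trials or on some success in $L$ trials. The proof is in Appendix A.3.

### 4.5 Error Forced by Regret

All our lower bounds use one family of environments. The *cycle* $C_p$, for $0\le p<1$, has states $0,\dots,S-1$, and actions do not affect its transitions. State $0$ stays at $0$ with probability $p$ and otherwise moves to $1$. Every other state $i$ moves to $i+1$ modulo $S$.

We cut a trajectory into *blocks* after each letter whose state is $0$. Apart from the initial block, each block has one of two types. It is *short*, with the single state $0$, or *long*, with states $1,\dots,S-1,0$. The types are independent, and a block is short with probability $p$.

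Fix $\psi\in\Psi_n$ and $s_0$. Write $V_p$ for the optimal success probability in $C_p$, and $V_p(h)$ for the same quantity after a prefix $h$ of complete blocks. Let $\theta(p)=\ln(p/(1-p))$.

**Lemma 4.5.**

1. *If a trajectory satisfies $\psi$, one can mark its initial block and at most $n$ others so that $\psi$ remains satisfied when any unmarked blocks are deleted, and when the part after the last marked block is changed.*
2. *Let $0<p<1$. Suppose the block types after $h$ come from a source that ignores actions. Suppose its conditional probability $p'$ of a short block, given the earlier types, always satisfies $|\theta(p')-\theta(p)|\le\eta$. Then some deterministic policy succeeds with probability at least $e^{-n\eta}V_p(h)$. The same holds from the start, with $V_p$ in place of $V_p(h)$.*

A goal may depend on many more than $n$ blocks, so a direct likelihood-ratio bound is too weak. However, each success is certified by only $n$ blocks. A policy can behave as though it were in $C_p$ by imagining occasional blocks that never happen, and this is harmless unless an imagined block is marked. The proof is in Appendix B.1.

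**Theorem 4.6.** *Let $\eta=\min\{1,\beta/(10n)\}$, $p_0=1/2$ and $\theta(p_1)=\eta$. Some agent is $(n,\delta)$-competent in both $C_{p_0}$ and $C_{p_1}$.*

Lemma 4.5 shows that the two optimal values are close. The theorem also requires one deterministic policy that is good in both environments, which we construct in Appendix B.2.

### 4.6 Error Forced by Finite Depth

We next show that the exponent in Lemma 4.3 is the right one for the cycle. Let
$$D=(n+2)^d,\qquad T=(n+1)^{SA}.$$

**Lemma 4.7.** *Fix $\psi\in\Psi_n$, $s_0$ and a stationary policy. There is a set of at most $(T+1)^D$ trajectories, each with a weight $p^i(1-p)^j$ where $j\le D$, such that:*

1. *The trajectories and the exponents do not depend on $p$.*
2. *The weights sum to one, and the success probability in $C_p$ is the total weight of the trajectories that satisfy $\psi$.*
3. *The policy's trajectory in $C_0$ belongs to the set and has $i=0$.*

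The proof, in Appendix B.3, counts the times at which a goal of depth $n$ can inspect a trajectory.

**Theorem 4.8.** *Let $p=(\ln n)/(2D)$. Some agent is $(n,0)$-competent in both $C_0$ and $C_p$.*

*Proof.* For each goal, use a stationary policy that is optimal in $C_p$. If $V_0=0$, it is also optimal in $C_0$.

Otherwise, some trajectory whose non-initial blocks are all long satisfies $\psi$. Delete its unmarked blocks and play the remaining actions. By Lemma 4.5(1), this shows $V_p\ge(1-p)^n\ge1-np$.

If the chosen policy failed in $C_0$, Lemma 4.7 would make its failure probability in $C_p$ at least
$$(1-p)^D\ge e^{-2pD}=1/n>np .$$
The last inequality holds because $n^2\ln n<2(n+2)^3\le2D$. This contradicts optimality. ∎

### 4.7 Combining the Bounds

*Proof of Theorem 4.1.* In Theorem 4.6, $p_1-p_0=\frac12\tanh(\eta/2)\ge\eta/5$. Hence $\varepsilon(n,\delta)\ge\eta/10$, which gives the first lower bound. Theorem 4.8 gives the second.

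If $n<20d$, the upper bound in (1) exceeds $1$, so assume $n\ge20d$. Write $R=d(20d/n)^d\ln n$. For each entry, apply Lemma 4.4 to $p$ and to $q$. If either is certified to be small, output $0$ or $1$ accordingly. By (3) and $m\ge n/5$, the error is at most $5\beta/n+R$.

Otherwise $0<p<1$, and we apply Lemma 4.2 with
$$K=\min\{\lfloor(n-1)/16\rfloor,\ \lceil d\log_2n\rceil\}.$$
Since $\ln x\le x/e$, we have $(20d/n)^d\ge e^{-n/(20e)}\ge2^{-n/16}$. Therefore $2^{-K}\le\max\{2^{1-n/16},n^{-d}\}\le R$.

The extractor makes at most $K+2$ comparisons per entry. Each goal has at most $\max\{8n^{2d},(SA)^{d-1}L+1\}$ disjuncts. ∎

## 5 Extensions

We answer two further questions. The proofs are in Appendix C.

**Q.1 How much does knowledge of the support help?** The two environments in Theorem 4.8 have different supports. Let $\varepsilon_{\rm supp}(n)$ be the minimax error for $\delta=0$ when the extractor is also told which entries of $P$ vanish.

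**Theorem 5.1.** *For $n\ge20d$,*
$$\tfrac14(2T+2)^{-D}\le\varepsilon_{\rm supp}(n)\le2^{-(n/20d)^d/4}.$$
*Thus, for fixed $S$ and $A$, $\log(1/\varepsilon_{\rm supp}(n))$ is $\Omega(n^d)$ and $O(n^d\log n)$.*

For fixed $\delta>0$, the support does not improve the rate, because the environments in Theorem 4.6 share theirs.

**Q.2 Can randomization hide the world model?** Let $\varepsilon_{\rm rand}(n,\delta)$ be the minimax error when agents may randomize and the extractor sees their action probabilities.

**Corollary 5.2.** *If $\delta<1/2$, then $\varepsilon_{\rm rand}(n,\delta)$ satisfies the lower bound in (1), and it satisfies the upper bound with $\beta$ replaced by $\ln\frac1{1-2\delta}$. If $\delta\ge1/2$, then $\varepsilon_{\rm rand}(n,\delta)=1/2$.*

The rate is therefore unchanged as long as $\delta$ stays below, and bounded away from, $1/2$.

## 6 Conclusion

We have determined how accurately the policy of a general agent specifies its environment, for every depth and every level of regret. Regret contributes an error of order $n^{-1}\ln\frac1{1-\delta}$, and finite depth contributes an error of order $n^{-d}\ln n$. We have not determined how the constant in the second term depends on $S$ and $A$. Also open are the logarithmic gap in Theorem 5.1 and the sharp behavior of randomized agents as $\delta$ approaches $1/2$.

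## A Proofs for the Upper Bound

### A.1 Proof of Lemma 4.2

Let $j=\lfloor(n-1)/4\rfloor\ge n/5$, so that $4K+j\le m$. The $M=4^K$ strings in $\{01,10\}^{2K}$ all have probability $(pq)^{2K}>0$.

Consider a threshold $u\in[2^{-K},1/2]$. Let $i$ be the least integer with $u^i\le(1-u)^j$. Then $1\le i\le j$, and $\rho=u^i/(1-u)^j$ lies in $(u,1]$. Put $N=\lceil\rho M\rceil\le M$ and offer two options:

- *Up*: any of the $M$ strings, followed by $i$ ones.
- *Down*: any of $N$ fixed strings among them, followed by $j$ zeros.

The logarithm of the ratio of their values is $\ell(p)$, where
$$\ell(z)=\ln\frac{Mz^i}{N(1-z)^j},\qquad \ell'(z)=\frac iz+\frac j{1-z}\ge j .$$
Moreover, $|\ell(u)|=\ln(N/(\rho M))\le1/(\rho M)\le2^{-K}$.

Set $\lambda=(\beta+2^{-K})/j$. By (2), the answer Up implies $\ell(p)\ge-\beta$, and hence $p\ge u-\lambda$. Likewise, Down implies $p\le u+\lambda$. Exchanging ones and zeros gives the same test for $u\in(1/2,1-2^{-K}]$.

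Run $K$ rounds of bisection on $[0,1]$ with these answers, ending at an interval $[u_-,u_+]$. Each endpoint is $0$, $1$, or a threshold that received the corresponding answer. Thus $u_--\lambda\le p\le u_++\lambda$. The midpoint has error at most $\lambda+2^{-K-1}\le5\beta/n+2^{-K}$. ∎

### A.2 Proof of Lemma 4.3

**Addresses.** Maintain a counter $c=(c_d,\dots,c_1)$, equal to zero at time $0$. At a time $t\ge1$ with $w_t=x_i$, increase $c_i$ by one and reset $c_{i-1},\dots,c_1$ to zero. Each update increases the counter in lexicographic order.

The *address* of a trial at time $t\ge1$ is the counter value after its update. No address occurs twice, and the address is determined before the outcome. We may therefore draw in advance independent outcomes $X_k$ for the addresses $k\in\{1,\dots,r\}^d$. These are the $L$ variables of $\Phi$.

**The option.** Define
$$\mathrm{Step}_i=\bigl\langle\mathrm{Next}(\Sigma),\ \mathrm{Ev}(\{x_i,\dots,x_d\}),\ \mathrm{Now}(\{x_i\})\bigr\rangle .$$
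It moves the pointer to the next occurrence of any of $x_i,\dots,x_d$, and succeeds exactly when that letter is $x_i$. On success, the counter value at the pointer changes from $c$ to $(c_d,\dots,c_{i+1},c_i+1,0,\dots,0)$.

Suppose the counter value at the pointer is $k$, and let $k'>k$ be an address in $\{1,\dots,r\}^d$. Let $i$ be the highest coordinate in which they differ. Apply $\mathrm{Step}_i$ exactly $k'_i-k_i$ times. Then, for $l=i-1,\dots,1$, apply $\mathrm{Step}_l$ exactly $k'_l$ times. This sequence succeeds exactly when address $k'$ occurs, and it ends at that trial. It has at most $3dr$ subgoals.

For each term of $\Phi$, visit its addresses in increasing order. To test $X_k=y$, replace the $\mathrm{Next}(\Sigma)$ that follows the visit by $\mathrm{Next}(g_y)$, or append this subgoal after the last visit. The result has at most $9dr+1\le n-1$ subgoals. It holds exactly when the addresses of the term occur and the term is true.

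The disjunction over terms therefore has value at most $\Pr[\Phi(X)=1]$. Equality holds if some policy makes every address in $\{1,\dots,r\}^d$ occur almost surely.

**The choice of letters.** Let $\sigma(s)=a$. For $y\ne s$, let $\sigma(y)$ be the first action on a shortest path from $y$ to $s$ in the support of $P$. There are $d-1$ letters not of the form $(y,\sigma(y))$. List them as $x_2,\dots,x_d$, in nondecreasing order of the distance from $s$ to their states.

We claim that, from any state, a policy can almost surely produce $x_i$ without first producing any of $x_i,\dots,x_d$. For $i=1$, follow $\sigma$. For $i\ge2$, choose uniformly among the available letters outside $\{x_i,\dots,x_d\}$ until the state of $x_i$ is reached, and then play $x_i$. From every state, this chain can follow $\sigma$ to $s$ and then take a shortest path to the state of $x_i$. The letters on that path are allowed, because their states are at strictly smaller distance from $s$. As the chain is finite, it arrives almost surely.

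Producing $x_i$ in this way has the same effect on the counter as $\mathrm{Step}_i$. A policy can thus produce all the addresses in increasing order. ∎

### A.3 Proof of Lemma 4.4

Let $F$ require that the first $m$ outcomes be zero. Its value is $(1-p)^m$. Let $G$ be the disjunction, over all lists $x_2,\dots,x_d$, of the options that Lemma 4.3 assigns to $X_1\vee\dots\vee X_L$. Its value is at least $1-(1-p)^L$, and it is zero if $p=0$.

At least one of the two values is positive. If the agent chooses $G$, then (2) gives $p>0$. Suppose it chooses $F$ and $p>(\ln L)/L$. Then $(1-p)^L\le1/L$, so (2) gives $e^{-mp}\ge e^{-\beta}(1-1/L)$. Hence
$$p\le\frac\beta m+\frac2{mL}\le\frac\beta m+\frac{\ln L}L .$$
Exchanging ones and zeros proves the statement for $q$. ∎

## B Proofs for the Lower Bound

### B.1 Proof of Lemma 4.5

**Part 1.** Choose a satisfied sequential goal. Mark the initial block and every block in which its pointer stops. Deleting other blocks preserves the letters at the pointer positions. The two positions of a $\mathrm{Next}$ move remain adjacent. An $\mathrm{Ev}$ move loses only letters that it skipped, so it ends at the same letter. Nothing after the last pointer position is inspected.

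**Part 2.** Generate an imaginary continuation of $h$ in $C_p$ under an optimal policy. Scan its blocks in order, keeping some and discarding the rest. Let $p'$ be the source's probability of a short block, given the types kept so far. Keep a short block with probability $k_1$ and a long block with probability $k_0$, where
$$k_1/k_0=e^{\theta(p')-\theta(p)},\qquad\max\{k_0,k_1\}=1 .$$
Conditionally on everything before it, including the discarded blocks, the next kept block is short with probability
$$\frac{pk_1}{pk_1+(1-p)k_0}=p'.$$

A randomized policy facing the source can therefore reproduce this experiment. Before each real block, it privately samples the discarded blocks and appends them to its imaginary history. During the real block, it plays the actions that the optimal policy prescribes for that history. The real trajectory consists of $h$ and the kept blocks.

Now condition on the whole imaginary trajectory. Each block is kept with probability at least $e^{-\eta}$, whatever the earlier decisions were. If the imaginary trajectory satisfies $\psi$, all its marked blocks are thus kept with probability at least $e^{-n\eta}$. By Part 1, the policy succeeds with probability at least $e^{-n\eta}V_p(h)$. Some value of its random seed does at least as well, which gives a deterministic policy.

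Finally, the states in the initial block are deterministic. Taking $h$ to be an optimal initial block gives the statement from the start. ∎

### B.2 Proof of Theorem 4.6

Fix $\psi$ and $s_0$. Let $W_i=V_{p_i}$ and $\kappa=e^{-n\eta}$. Lemma 4.5(2) gives $W_i\ge\kappa W_{1-i}$, so we may assume that both values are positive. We construct two deterministic policies, and for each we write $u_i$ for its success probability in $C_{p_i}$.

**First policy.** Consider the source that chooses $p_0$ or $p_1$ with equal probability and uses it forever. Its conditional probabilities lie in $[p_0,p_1]$. With $W=\max\{W_0,W_1\}$, Lemma 4.5(2) gives a deterministic policy with $(u_0+u_1)/2\ge\kappa W$. Since $u_{1-i}\le W$,
$$u_i\ge(2\kappa-1)W. \tag{4}$$

**Second policy.** Playing the actions of the marked blocks of a satisfying trajectory shows that $W_0\ge2^{-n}$. Follow an optimal policy for $C_{p_0}$ through the initial block and $n+1$ further blocks. There are $2^{n+1}$ possible prefixes $h$. Their contributions $2^{-n-1}V_{p_0}(h)$ sum to $W_0$, and each is at most $W_0/2$.

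Add prefixes to a first group until their contribution reaches $W_0/4$. The remaining prefixes, which form a second group, then contribute at least $W_0/4$ as well. Continue optimally for $C_{p_0}$ on the first group and optimally for $C_{p_1}$ on the second. This gives $u_0\ge W_0/4$.

Each prefix has probability at least $e^{-(n+1)\eta}2^{-n-1}\ge\kappa^22^{-n-1}$ in $C_{p_1}$. Also, $V_{p_1}(h)\ge\kappa V_{p_0}(h)$ by Lemma 4.5(2). Thus $u_1\ge\kappa^3W_0/4\ge\kappa^4W_1/4$, and for both values of $i$,
$$u_i\ge\kappa^4W_i/4. \tag{5}$$

**Choice of policy.** Put $x=n\eta\le\beta/10$. If $x\le1/4$, use (4) and $2e^{-x}-1\ge1-2x\ge e^{-4x}$. If $x>1/4$, use (5) and $e^{-4x}/4\ge e^{-10x}$. In both cases $u_i\ge e^{-\beta}W_i$. ∎

### B.3 Proof of Lemma 4.7

A *jump* from time $t$ goes to the first occurrence after $t$ of some letter. A time is *visible* if it can be reached from time $0$ in at most $n$ jumps. Every forward move of a pointer is a jump, so the monitor changes only at visible times. A *departure* is a time $t$ with $s_t=0$ and $s_{t+1}=1$.

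**Counting visible times.** We claim that every trajectory of the cycle has at most $T$ visible times and at most $D$ visible departures.

Consider all trajectories and all intervals $I\subseteq\{1,2,\dots\}$ that contain at most $k$ distinct letters. Let $f_k$ be the largest number of visible times in such an interval, and $f_k'$ the largest number of visible departures.

Cut $I$ from the left into shortest pieces that contain every letter of $I$, possibly followed by one incomplete piece. A jump that enters $I$ lands in the first piece. A jump within $I$ advances by at most one piece. All visible times in $I$ therefore lie in the first $n$ pieces. A complete piece without its last position has at most $k-1$ distinct letters, and so does an incomplete piece. Hence
$$f_k+1\le(n+1)(f_{k-1}+1),\qquad f'_k+1\le(n+1)(f'_{k-1}+1).$$
Since $f_0=0$, we get $f_{SA}+1\le T$.

For departures, we start the induction at $k=S$. Suppose $I$ has at most $S$ distinct letters and has departures $t_1<t_2<\cdots$. Each interval $(t_l,t_{l+1}]$ contains all $S$ states, and hence every letter of $I$. A jump from a time at most $t_l$ that lands in $I$ thus lands no later than $t_{l+1}$. It follows that $f'_S\le n+1$, and
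$$f'_{SA}+1\le(n+1)^{SA-S}(n+2)\le D .$$
In both counts, the added $1$ accounts for time $0$. This proves the claim.

**Expanding the success probability.** Run the stationary policy. Randomness occurs only at state $0$. If the letter played there leaves the monitor unchanged, then staying at $0$ repeats the same configuration. Since $p<1$, the process departs almost surely after finitely many repetitions. Replacing them by an immediate departure does not affect success.

After this replacement, the process branches only when a letter at state $0$ changes the monitor. Each resulting path is itself a trajectory of the cycle. By the claim, it has at most $T$ branchings, and at most $D$ of them are departures. Its probability is therefore $p^i(1-p)^j$ with $j\le D$.

A path is determined by which of its branchings are departures, so there are at most $(T+1)^D$ paths. The path that always departs is the trajectory in $C_0$. ∎

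## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

**Upper bound.** The support identifies the cases $p\in\{0,1\}$ and provides a list that attains equality in Lemma 4.3. Assume $0<p<1$ and let $B=\lfloor(L-1)/4\rfloor$.

For $1\le M\le2^B$, let $\mu_1,\dots,\mu_B$ be the binary digits of $M-1$, most significant first. On Boolean variables $z_1,e_1,\dots,z_B,e_B$, with the constant $e_0=1$, impose
$$e_i=e_{i-1}\wedge[z_i=\mu_i],\qquad e_{i-1}\Rightarrow[z_i\le\mu_i].$$
These constraints determine $e$ from $z$ and say that $z$ represents an integer at most $M-1$. Give each of the $2B$ variables a twin that must take the opposite value. The system then has exactly $M$ solutions, each with $2B$ ones and $2B$ zeros.

Add one more variable, constrained to be either $1$ or $0$. There are $4B+1\le L$ variables, and every constraint involves at most three. The event that some constraint fails is therefore a 3-DNF. For positive integers with $M+N=2^B$, Lemma 4.3 gives two options with values
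$$1-M(pq)^{2B}p\qquad\text{and}\qquad1-N(pq)^{2B}q .$$
An optimal agent chooses the first only if $p\le N/2^B$, and the second only if $p\ge N/2^B$. After $B$ rounds of bisection, the midpoint has error at most $2^{-B-1}\le2^{-L/4}$. The bound follows from (3).

**Lower bound.** Fix $\psi$ and $s_0$. By Lemma 4.7, the success probability of each stationary policy in $C_p$ is a polynomial in $p$ with integer coefficients. Their absolute values sum to at most $H=(2T+2)^D$.

Consider a nonzero difference of two such polynomials. Its lowest nonzero coefficient has absolute value at least $1$, and the absolute values of the others sum to less than $2H$. It therefore has no root in $(0,1/(2H)]$. A stationary policy that is optimal at $p=1/(2H)$ is thus optimal throughout this interval. All these environments have the same support, so the error is at least $1/(4H)$. ∎

### C.2 Proof of Corollary 5.2

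Deterministic agents are a special case of randomized ones, which gives the lower bound.

Let $\delta<1/2$. In each comparison, read the more probable of $b_0$ and $b_1$ as the agent's choice. Suppose this is $b_i$ and $v_{1-i}>v_i$. The agent then succeeds with probability at most $(v_0+v_1)/2$, so competence gives $v_i\ge(1-2\delta)v_{1-i}$. Thus (2) holds with $\ln\frac1{1-2\delta}$ in place of $\beta$. The upper bound uses no other property of the agent.

Let $\delta\ge1/2$, and take optimal agents for $C_0$ and $C_p$. Toss a fair coin at the start and follow the selected agent. This mixture defines one history-dependent randomized policy, because the posterior of the coin given a history does not depend on the environment. It is $(n,1/2)$-competent in both environments. Letting $p\to1$ gives error at least $1/2$, and the constant estimate $1/2$ attains this value. ∎
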